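# The Price of Norm-Only Similarity in Federated Learning with Unreliable Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a client's update is lost, a federated learning (FL) server can substitute the update of a similar client. The SAFARI framework of Mao *et al.* justifies this step by an unusual assumption that compares only the lengths of client gradients: $\|\nabla f_i\|^2\le\beta^2\|\nabla f_j\|^2+\zeta^2$. We ask how much error substitution can cause under this assumption. For strongly convex objectives with condition number $\kappa$, the answer is a fractional power of $\kappa$. Up to $\ln\kappa$ and powers of $\beta$, the worst-case floor of the squared gradient norm is $\zeta^2\kappa^\alpha$, where $\alpha/(1-\alpha)$ lies between two absolute multiples of $\beta-1$. The upper bound holds in every dimension, with local stochastic steps and arbitrary time-varying link failures. The lower bound needs only three clients and constant link reliabilities. When the mean aggregation weights are constant, we obtain the explicit bound $\alpha\le1-1/(2\beta-1)$.

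## I. Introduction

Federated learning trains a shared model by averaging updates computed on edge devices [2]. On wireless links many updates never arrive, and the loss rates may be unknown and changing. SAFARI [1] trains sparse local models and fills each missing slot with the model of the most similar active client.

The analysis of this compensation rests on an assumption called *Similarity Preservation*, which bounds the gradient norm of each client by that of any other. It does not mention directions, although the error of a substitution is a difference of vectors. For convex functions this is less unreasonable than it looks: if two are bounded below and have equal gradient norms everywhere, then they have equal gradients [7]. Similarity Preservation, however, lets the norms differ by a constant factor $\beta$. To our knowledge, nobody has asked what such a comparison guarantees for an algorithm that keeps switching between the functions.

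In this paper we answer that question for strongly convex objectives. Our contributions are as follows.

- We construct one potential that every client's gradient decreases outside a region of small gradients. It gives an error floor of order $\zeta^2\kappa^{\alpha}\ln\kappa$ under arbitrary link failures, with $\alpha<1$ for every finite $\beta$ and $\alpha=O(\beta-1)$ near $\beta=1$. The standard heterogeneity estimate has exponent $1$.
- For constant mean weights, a monotonicity formula gives the exponent $1-1/(2\beta-1)$.
- We show that a positive power of $\kappa$ occurs for every $\beta>1$. Together, the bounds determine both $\alpha$ and $1-\alpha$ up to absolute constant factors.

Section II gives the background and related work, and Section III describes the method. Sections IV and V present the upper and lower bounds. Section VI concludes, and the proofs are in the appendix.

## II. Background and Related Work

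### A. Federated Learning with Compensation

There are $m$ clients with objectives $f_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize $\mathcal L=\frac1m\sum_if_i$. We take the pruning mask to be common and fixed, so $x\in\mathbb R^d$ is the vector of retained weights. Dense training is a special case.

In round $t$, client $i$ starts from $x^t_{i,0}=x^t$ and takes $\tau$ stochastic gradient steps. The server then aggregates:

$$x^t_{i,k}=x^t_{i,k-1}-\frac\eta\tau\,\hat\nabla f_i(x^t_{i,k-1}),\qquad x^{t+1}=\sum_iw_i^t\,x^t_{i,\tau}.\tag{1}$$

In SAFARI a missing client has weight $0$, and an active client standing in for $r$ others has weight $(1+r)/m$. The substitute is the active client at the smallest recorded model distance. Rounds in which nothing arrives are skipped. We study the **error floor**

$$\mathcal E=\limsup_{\eta\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(x^t)\|^2 .$$

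### B. Related Work

**Missing Updates.** Wang and Xu [3] analyze substitution under an assumed bound on the differences between updates. Su *et al.* [4] obtain minimax floors for adversarial dropout, under bounded gradient dissimilarity and a small dropout fraction. Both hypotheses control directions. Xiang *et al.* [5] remove the bias with a different update rule, provided that every client keeps returning.

**Gradient Norms of Convex Functions.** The determination theorem quoted above is due to Boulmezaoud, Cieutat and Daniilidis [7], and was extended to nonsmooth functions in [8]. The closest earlier work is that of Daniilidis and Drusvyatskiy [9], who bound the difference of function values by the uniform distance between gradient norms. We borrow from [8], [9] the idea of following one function along the gradient flow of another. These papers do not treat weighted minimizers or switching.

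### C. Motivating Examples

**Least Squares.** Quadratics whose Hessians satisfy $A_i^2\preceq\beta_0^2A_j^2$ obey Similarity Preservation for every $\beta>\beta_0$, with some finite $\zeta$. Unequal Hessians force $\beta>1$, so the multiplicative case is the typical one.

**Non-Convex Objectives.** The functions $\cos x$ and $-\cos x$ satisfy the assumption with $\beta=1$ and $\zeta=0$, yet their gradients are always opposite. Without convexity, norms say nothing about directions.

## III. Methods

### A. Core Concepts and Approach

The usual analysis tracks $\mathcal L(x^t)$. That fails here, because even strongly convex clients can have large and exactly opposite gradients (Section V).

We instead examine the objectives at every scale $\lambda$ from $1/L$ to about $1/\mu$, where $L$ and $\mu$ are the smoothness and strong convexity constants. At each scale, either a client's step makes progress on a smoothed potential, or the smoothed gradient decays only slowly as $\lambda$ grows. Compounding the permitted decay over the scales produces a power of $\kappa=L/\mu$.

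### B. Two Families of Potentials

The first family consists of the Moreau envelopes

$$f^\lambda(x)=\min_z\Big\{f(z)+\frac{\|x-z\|^2}{2\lambda}\Big\},$$

whose minimizer is written $\operatorname{prox}_{\lambda f}(x)$. A single envelope is a familiar potential in stochastic optimization [10]. We combine many, and use them when $\beta$ is close to $1$.

For larger $\beta$ we use potentials that depend only on gradient norms:

$$V_\lambda(x)=\frac12\min_y\Big\{\|x-y\|^2+\lambda^2\min_j\|\nabla f_j(y)\|^2\Big\}.$$

Choose a minimizer $y$ and put $p_\lambda(x)=x-y$. Reusing this $y$ at another point $x'$ gives

$$V_\lambda(x')\le V_\lambda(x)+\langle p_\lambda(x),x'-x\rangle+\tfrac12\|x'-x\|^2.\tag{2}$$

## IV. Theoretical Analysis

**Notation.** Norms are Euclidean, and $c,C$ denote positive absolute constants. We write $s(x)=\max_i\|\nabla f_i(x)\|$, so that $\|\nabla\mathcal L\|\le s$. The minimizer of $f_1$ is $x_1^*$.

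### A. Assumptions

*1) Functions*

- **Smoothness and Strong Convexity.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Enlarging $L$ if necessary, we take $\kappa\ge16$.
- **Unbiased Gradient and Bounded Variance.** Stochastic gradients are conditionally unbiased, with variance at most $\sigma^2$.

*2) Sparse Models*

- **Similarity Preservation** [1]. There are $\beta\ge1$ and $\zeta\ge0$ such that, for all $i,j,x$,

$$\|\nabla f_i(x)\|^2\le\beta^2\|\nabla f_j(x)\|^2+\zeta^2.\tag{3}$$

We assume no other bound on heterogeneity. In particular, we do not use the separate bounded dissimilarity assumption of [1].

*3) Communication Networks*

- **Arbitrary Links.** Given the past, the probability vector $w^t$ is independent of the mini-batches of round $t$.

SAFARI satisfies this whenever link failures do not depend on the current mini-batches, because the recorded distances of a missing client come from earlier rounds. Failures may otherwise be adversarial, and a client may disappear forever.

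### B. Descent Lemma under Norm-Only Similarity

The first two lemmas each treat a single scale.

**Lemma 1.** *For all $i$, $x$ and $\lambda>0$,*

$$\langle\nabla f_i(x),p_\lambda(x)\rangle\ge f_i(x)-f_i^\lambda(x)-5\beta\lambda\|\nabla f_i^\lambda(x)\|^2-2\lambda\zeta^2 .$$

**Lemma 2.** *If $K\ge3$ and $(\beta^2-1)\ln K\le1/64$, then for all $i$, $x$ and $\lambda>0$,*

$$\langle\nabla f_i(x),\nabla f_1^\lambda(x)\rangle\ge\tfrac12\|\nabla f_1^\lambda(x)\|^2-1200\big(\|\nabla f_1^{K\lambda}(x)\|^2+\zeta^2\ln K\big).$$

Summing over the scales gives a potential common to all clients. Set

$$\bar\alpha=\min\Big\{550(\beta^2-1),\ 1-\frac1{20\beta}\Big\},\qquad B=C\beta^3\zeta^2\kappa^{\bar\alpha}\ln\kappa,\qquad\Gamma=C\beta^2\kappa,$$

with $C$ sufficiently large.

**Lemma 3.** (Descent Lemma) *There are a function $U$ and a vector field $p$ such that, for all $x,x',i$:*

- *(a) $U(x')\le U(x)+\langle p(x),x'-x\rangle+\frac{\Gamma L}2\|x'-x\|^2$;*
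- *(b) $0\le U(x)\le\frac{\Gamma L}2\|x-x_1^*\|^2$ and $\|p(x)\|\le\Gamma s(x)$;*
- *(c) $\langle p(x),\nabla f_i(x)\rangle\ge s(x)^2-B$.*

Part (c) holds for each client separately, so it survives any choice of substitutes.

### C. Global Convergence

**Theorem 1.** *If $\eta\le1/(10\Gamma L)$, the iterates (1) satisfy*

$$\frac1T\sum_{t<T}\mathbb E\,s(x^t)^2\le\frac{\Gamma L\|x^0-x_1^*\|^2}{\eta T}+\frac{10\Gamma L\eta\sigma^2}{\tau}+2B .$$

*In particular, $\mathcal E\le2B$.*

The exponent improves when the mean weights are constant, as happens with i.i.d. failure patterns and a frozen similarity matrix.

**Theorem 2.** *Suppose that $\mathbb E[w^t\mid\text{past}]=w$ for all $t$, and let $x_w$ minimize $\sum_iw_if_i$. Then*

$$\mathcal E=\|\nabla\mathcal L(x_w)\|^2\le\beta^2(14\beta+3\ln\kappa)\,\zeta^2\,\kappa^{1-1/(2\beta-1)} .$$

**Comparison with the standard bound.** Without a dissimilarity assumption, heterogeneity is usually controlled through function values; see, for example, [6, Lemma 1]. Here that approach gives

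$$\sum_iw_i\|\nabla f_i(x_w)\|^2\le2L\sum_iw_i\big(f_i(x_w)-\min f_i\big)\le\kappa\zeta^2,$$

where the last step is (10) below. Up to its prefactor, Theorem 2 replaces $\kappa$ by $\kappa^{1/6}$ at $\beta=1.1$ and by $\sqrt\kappa$ at $\beta=1.5$.

## V. Hard Instances

### A. A Network with Three Clients

Take $f_1=f$ and $f_2=f_3=g$, with exact gradients and independent links of reliabilities $(1,\frac12,\frac12)$. Initialize the recorded distances at zero and break ties toward the larger index. Then SAFARI replaces a missing client by its identical twin whenever the twin is active.

Client 1 has weight $1$ with probability $\frac14$ and weight $\frac13$ otherwise, so its mean weight is $\frac12$. If $\nabla f(0)=-\nabla g(0)$, then $x_w=0$, and Theorem 2 gives

$$\mathcal E=\tfrac19\|\nabla f(0)\|^2.\tag{4}$$

### B. The Lower Bound

**Theorem 3.** *For all $\beta\ge1$, $\zeta>0$ and $\kappa\ge16$, there are $f,g$ in dimension $O(\ln\kappa)$ that satisfy the assumptions and for which this network has*

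$$\mathcal E\ge c\,\zeta^2\,\kappa^{10^{-5}\min\{\beta^2-1,\,1\}}\ln\kappa .$$

*If $\beta\ge20$, there is also such a pair with $\mathcal E\ge c\,\beta^{-2}\zeta^2\kappa^{1-10/\beta}$.*

**Corollary 1.** *Let $\mathcal E^*$ be the supremum of SAFARI's floor over all instances with parameters $\beta,\zeta,\kappa$. For all $\beta\ge1$,*

$$c\,\beta^{-3}\,\kappa^{\frac{c(\beta-1)}{1+c(\beta-1)}}\ \le\ \frac{\mathcal E^*}{\zeta^2\ln\kappa}\ \le\ C\beta^{3}\,\kappa^{\frac{C(\beta-1)}{1+C(\beta-1)}} .$$

**Remark 1.** By (3), training on client 1 alone has floor at most $\zeta^2$. For every $\beta>1$, compensation can therefore be worse than discarding the unreliable clients by a power of $\kappa$.

**Remark 2.** In the first instance of Theorem 3, $\nabla f-\nabla g$ is bounded, so all assumptions of [1] hold after enlarging $\zeta$. Started at $0$, its iterates satisfy $\mathbb E\|x^t\|^2=O(\eta)$ for all $t$, by (8). Hence the vanishing bound stated in [1, Theorem 1] cannot hold in general. The last step of its proof omits a term $\zeta^2/2$.

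## VI. Conclusion

For strongly convex clients, comparing gradient norms does control the error of similarity-based compensation, under any pattern of link failures. The price is a power of the condition number, whose exponent vanishes linearly as $\beta\to1$ and equals $1-\Theta(1/\beta)$ for large $\beta$. We have not determined the exact exponent, and the constants in Corollary 1 are far apart. Masks that change during training remain open.

## Appendix

We use the following standard facts about a proper closed convex function $\psi$; see [11], [12] and [7, Proposition 3.2].

**(F1)** With $z=\operatorname{prox}_{\lambda\psi}(x)$, we have $\nabla\psi^\lambda(x)=(x-z)/\lambda\in\partial\psi(z)$ and $\|\nabla\psi^\lambda(x)\|\le\operatorname{dist}(0,\partial\psi(x))$. The distance $\|x-z\|$ is nondecreasing in $\lambda$, and is at most the distance from $x$ to any minimizer of $\psi$. The envelope is convex and $1/\lambda$-smooth. It is $L$-smooth if $\psi$ is, and $\mu/(1+\lambda\mu)$-strongly convex if $\psi$ is $\mu$-strongly convex.

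**(F2)** If $\psi$ is smooth and $\dot X=-\nabla\psi(X)$, then $\|\dot X\|$ is nonincreasing. Moreover, for every point $o$,

$$\|X(t)-o\|\le\|X(0)-o\|+t\|\nabla\psi(o)\|,\qquad\|\dot X(t)\|\le\|\nabla\psi(o)\|+\frac{\|X(0)-o\|}t .$$

### A. Proof of Lemma 1

Let $z=\operatorname{prox}_{\lambda f_i}(x)$, $G=\|\nabla f_i^\lambda(x)\|$ and $y=x-p_\lambda(x)$. Testing $z$ in the definition of $V_\lambda$ gives

$$\|x-y\|^2+\lambda^2\min_j\|\nabla f_j(y)\|^2\le2\lambda^2G^2 .$$

Thus $\|y-z\|\le\frac52\lambda G$, and (3) gives $\|\nabla f_i(y)\|\le\sqrt2\beta G+\zeta$. By convexity at $x$ and at $y$,

$$f_i(x)-f_i^\lambda(x)\le f_i(x)-f_i(z)\le\langle\nabla f_i(x),x-y\rangle+\tfrac52\lambda G(\sqrt2\beta G+\zeta).$$

Since $2G\zeta\le G^2+\zeta^2$, the last term is at most $5\beta\lambda G^2+2\lambda\zeta^2$. ∎

### B. Proof of Lemma 2

Write $f=f_1$, $g=f_i$ and $\epsilon=\beta^2-1\le1$. Define

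$$y=\operatorname{prox}_{\lambda f}(x),\quad o=\operatorname{prox}_{K\lambda f}(x),\quad G=\|\nabla f(y)\|,\quad G'=\|\nabla f(o)\|,\quad\hat G^2=2G^2+\zeta^2 .$$

Then $\|x-y\|=\lambda G$, $\|x-o\|=K\lambda G'$ and $\|\nabla g(y)\|\le\hat G$.

By convexity, the left side of the lemma is at least $(g(x)-g(y))/\lambda$, which is at least $-\hat G^2$. We may assume $g(x)-g(y)<\lambda G^2/2$, since otherwise we are done. It then suffices to show

$$G^2\le480G'^2+128\zeta^2\ln K,\tag{5}$$

because (5) gives $-\hat G^2=\frac12G^2-\frac52G^2-\zeta^2\ge\frac12G^2-1200(G'^2+\zeta^2\ln K)$.

**An almost monotone quantity.** At time $t_0=2\lambda$, start the flows $\dot X=-\nabla g(X)$ from $x$ and $\dot Y=-\nabla f(Y)$ from $y$. With $h=f-g$, put

$$\Delta=h(X)-h(Y),\quad Z=X-Y,\quad S=\|\dot X\|^2+\|\dot Y\|^2,\quad M=\frac\Delta t-\frac{\|Z\|^2}{2t^2}.$$

Convexity gives $f(x)-f(y)\ge\lambda G^2$, so $\Delta(t_0)\ge\lambda G^2/2$ and $M(t_0)\ge G^2/8$.

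Let $u=\nabla h(X)$, $v=\nabla h(Y)$ and $W=\nabla f(X)-\nabla g(Y)$. Apply the identity $\|b\|^2-\langle a,b\rangle=\frac12(\|a-b\|^2+\|b\|^2-\|a\|^2)$ at $X$ and at $Y$. With (3), this gives

$$\dot\Delta\ge\tfrac12(\|u\|^2+\|v\|^2)-\tfrac\epsilon2S-\zeta^2 .$$

Also $\dot Z=u+v-W$, and convexity of $f$ and $g$ gives $\Delta\le\langle W,Z\rangle$. Therefore

$$t\dot M=\dot\Delta-\frac{\Delta+\langle Z,\dot Z\rangle}t+\frac{\|Z\|^2}{t^2}\ge\tfrac12\Big\|u-\frac Zt\Big\|^2+\tfrac12\Big\|v-\frac Zt\Big\|^2-\tfrac\epsilon2S-\zeta^2.\tag{6}$$

**Bounding the loss.** By (F2), $\|\dot Y\|\le G$ and $\|X-y\|\le\lambda G+(t-t_0)\hat G$. Hence

$$\int_{t_0}^t\|\dot X\|^2=g(x)-g(X)\le\tfrac12\lambda G^2+\hat G\|X-y\|\le t\hat G^2,$$

and so $\int_{t_0}^tS\le2t\hat G^2$. Let $t_1=t_0+K\lambda\le Kt_0$. Integration by parts gives

$$\int_{t_0}^{t_1}\frac St\,dt\le2\hat G^2(1+\ln K)\le4\hat G^2\ln K .$$

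Integrating (6) and using $\epsilon\ln K\le1/64$, we obtain $M(t_1)\ge G^2/16-2\zeta^2\ln K$.

**Bounding the final value.** From $\Delta\le\langle W,Z\rangle$ and (3), we have $M\le\frac12\|W\|^2\le2S+2\zeta^2$. By (F1), $\|y-o\|\le2K\lambda G'$. So (F2) gives

$$\|\dot X(t_1)\|\le\sqrt{2G'^2+\zeta^2}+G',\qquad\|\dot Y(t_1)\|\le3G' .$$

Thus $M(t_1)\le30G'^2+6\zeta^2$, and (5) follows. ∎

### C. Proof of Lemma 3

**The case $\bar\alpha=1-1/(20\beta)$.** Let $N=20\beta$, $q=1-1/N$ and $\lambda_k=2^k/L$. Let $n$ be the least integer with $2^n\ge N\kappa$. Fix $i$ and $x$, and put

$$\phi_k=f_i(x)-f_i^{\lambda_k}(x),\qquad G_k=\|\nabla f_i^{\lambda_k}(x)\|,\qquad I_k=\langle\nabla f_i(x),p_{\lambda_k}(x)\rangle .$$

We need three estimates.

- Bounding $f_i$ below by its tangent plane at $\operatorname{prox}_{\lambda_kf_i}(x)$ gives $\phi_k-\phi_{k-1}\ge\lambda_kG_k^2/4$.
- Strong convexity at $\operatorname{prox}_{\lambda_nf_i}(x)$ gives $\phi_n\ge\mu\lambda_n^2G_n^2/2\ge10\beta\lambda_nG_n^2$.
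- Testing the point $x-\nabla f_i(x)/(2L)$ gives $\phi_0\ge\|\nabla f_i(x)\|^2/(4L)$.

With the first two, Lemma 1 yields

$$I_k\ge N(\phi_{k-1}-q\phi_k)-2\lambda_k\zeta^2\quad(1\le k\le n),\qquad I_n\ge\tfrac12\phi_n-2\lambda_n\zeta^2 .$$

Since $q\le2^{-1/N}$ and $2^n\le2N\kappa$, we have $(2q)^n\le2N\kappa^{\bar\alpha}$. Telescoping gives

$$\sum_{k=1}^n\frac{q^{k-1}}NI_k+2q^nI_n\ge\phi_0-\frac{5(2q)^n\zeta^2}L\ge\frac{\|\nabla f_i(x)\|^2-800\beta\kappa^{\bar\alpha}\zeta^2}{4L}.$$

Set

$$U=4\beta^2L\Big(\sum_{k=1}^n\frac{q^{k-1}}NV_{\lambda_k}+2q^nV_{\lambda_n}\Big),$$

and let $p$ be the same combination of the $p_{\lambda_k}$. Part (c) follows from $\beta^2\|\nabla f_i\|^2\ge s^2-\zeta^2$. The coefficients in parentheses sum to $1+q^n\le2$, so (2) gives (a). Testing $y=x_1^*$ gives

$$\|p_\lambda(x)\|^2\le2V_\lambda(x)\le\|x-x_1^*\|^2\le s(x)^2/\mu^2,$$

which proves (b).

**The case $\bar\alpha=550\epsilon<1$, where $\epsilon=\beta^2-1$.** Choose

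$$\ln K=\min\Big\{\ln(150\kappa),\frac1{64\epsilon}\Big\},\qquad\lambda_k=\frac{K^k}L,\qquad n=\Big\lceil\frac{\ln\kappa}{\ln K}\Big\rceil .$$

Then $K\ge150$ and $1\le n\le1+64\epsilon\ln\kappa$. Put

$$U=16\sum_{k=0}^n4800^k\big(f_1^{\lambda_k}-\min f_1\big),\qquad p=\nabla U .$$

The coefficients sum to $O(\kappa^{550\epsilon})$, so (a) and (b) follow from (F1).

Now write $G_k=\|\nabla f_1^{\lambda_k}(x)\|$. Since $\lambda_n\ge1/\mu$, (F1) and strong convexity give

$$K\lambda_nG_{n+1}\le\|x-x_1^*\|\le\lambda_nG_n+G_n/\mu\le2\lambda_nG_n .$$

Hence $1200G_{n+1}^2\le G_n^2/4$. Smoothness gives $\|\nabla f_1(x)\|\le2G_0$, so

$$16\sum_{k=0}^n4800^k\big(\tfrac12G_k^2-1200G_{k+1}^2\big)\ge8G_0^2\ge2\|\nabla f_1(x)\|^2\ge s(x)^2-\zeta^2 .$$

Summing Lemma 2 with these coefficients proves (c). ∎

### D. Proof of Theorem 1

Condition on the past and on $w^t$. Write $s=s(x^t)$, $R=s^2+\sigma^2/\tau$ and

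$$x^t-x^t_{i,\tau}=\eta\big(\nabla f_i(x^t)+n_i+b_i\big).$$

Here $n_i$ is the average of the $\tau$ noise terms, and $b_i$ is the average of $\nabla f_i(x^t_{i,k-1})-\nabla f_i(x^t)$. Thus $\mathbb En_i=0$ and $\mathbb E\|n_i\|^2\le\sigma^2/\tau$.

The local drift $\delta=\max_k\mathbb E\|x^t_{i,k}-x^t\|^2$ satisfies $\delta\le3\eta^2(R+L^2\delta)$. Since $\eta L\le1/3$, it follows that

$$\mathbb E\|b_i\|^2\le\tfrac92\eta^2L^2R,\qquad\mathbb E\|x^{t+1}-x^t\|^2\le\tfrac92\eta^2R.\tag{7}$$

Lemma 3 and the Cauchy–Schwarz inequality now give

$$\mathbb EU(x^{t+1})\le U(x^t)-\eta(s^2-B)+5\Gamma L\eta^2R .$$

Use $5\Gamma L\eta\le1/2$, take expectations, and sum over $t$. ∎

### E. Proof of Theorem 2

**Identifying the floor.** Expand $\|x^{t+1}-x_w\|^2$, using (7), strong convexity of $\sum_iw_if_i$, and $s(x)\le s(x_w)+L\|x-x_w\|$. For a constant $C'$ depending on the instance,

$$\mathbb E\|x^{t+1}-x_w\|^2\le(1-2\mu\eta+C'\eta^2)\,\mathbb E\|x^t-x_w\|^2+C'\eta^2.\tag{8}$$

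So $\limsup_t\mathbb E\|x^t-x_w\|^2=O(\eta)$, and $\mathcal E=\|\nabla\mathcal L(x_w)\|^2$.

**A monotonicity formula.** Normalize so that $x_w=0$ and every $f_i(0)=0$. Then $\sum_jw_jf_j\ge0$. Let $y_i(t)$ be the gradient flow of $f_i$ from $0$, and let $\mathbb E$ average over independent indices $i,j\sim w$. Define

$$S=\mathbb E\|\dot y_i\|^2,\quad D=-\mathbb Ef_i(y_i)=\int_0^tS,\quad\Phi=\mathbb Ef_j(y_i)\ge0,\quad P=\tfrac12\mathbb E\|y_i-y_j\|^2 .$$

Put $\alpha=1-1/(2\beta-1)$ and $\theta=2-1/\beta$. Then $\theta\beta(1-\alpha)=1$ and $\theta(2-\alpha)=2$. Convexity, Young's inequality and (3) give

$$\begin{aligned}D+\Phi-\theta t\dot\Phi&\le\mathbb E\langle\nabla f_j(y_i),\,y_i-y_j-\theta t\dot y_i\rangle\\&\le\frac{\theta t}{2\beta}(\beta^2S+\zeta^2)+\frac\beta{2\theta t}\big(2P-\theta t\dot P+\theta^2t^2S\big).\end{aligned}$$

Consequently, $M=t^{\alpha-1}\big(\theta\beta D+\theta\Phi-\beta P/(2t)\big)$ satisfies

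$$\begin{aligned}t^{2-\alpha}\dot M&=-D+\theta\beta tS-\frac\Phi\beta+\theta t\dot\Phi+\frac\beta{2\theta t}(2P-\theta t\dot P)\\&\ge\Big(1-\frac1\beta\Big)\Phi-\frac{\theta t\zeta^2}{2\beta}\ \ge\ -\frac{t\zeta^2}2.\end{aligned}\tag{9}$$

**Bounding $M(1/L)$.** We have $P\le\mathbb E\|y_i\|^2\le tD$, so $M\ge\frac\beta2t^{\alpha-1}D$. Smoothness gives $S(t)\ge e^{-2Lt}S(0)$, and hence $D(1/L)\ge2S(0)/(5L)$. Therefore $M(1/L)\ge\beta L^{-\alpha}S(0)/5$.

**Bounding $M(1/\mu)$.** Strong convexity gives $f_i-\min f_i\le\|\nabla f_i\|^2/(2\mu)$, and (3) gives $\|\nabla f_i(x_1^*)\|\le\zeta$. Thus

$$D\le\mathbb E[f_i(x_w)-\min f_i]\le\mathbb E[f_i(x_1^*)-\min f_i]\le\frac{\zeta^2}{2\mu}.\tag{10}$$

At $t=1/\mu$ we get $S\le D/t\le\zeta^2/2$. Since $\min f_j\le0$, we also have $\Phi\le(\beta^2S+\zeta^2)/(2\mu)$. Hence $M(1/\mu)\le\frac52\beta^2\zeta^2\mu^{-\alpha}$.

Integrating (9) gives $M(1/L)\le M(1/\mu)+\frac12\zeta^2\mu^{-\alpha}\ln\kappa$. It follows that

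$$S(0)\le(13\beta+3\ln\kappa)\,\zeta^2\kappa^\alpha .$$

Finally, $\|\nabla\mathcal L(0)\|^2\le\beta^2S(0)+\zeta^2$ by (3). ∎

### F. Proof of Theorem 3

By (4), we need pairs that satisfy (3) and have large opposite gradients at $0$.

**The first instance.** Let

$$\epsilon=\min\{\beta^2-1,1\},\quad\gamma=\tfrac1{48},\quad a=\tfrac14\epsilon\gamma^2,\quad d=\lfloor\log_5\kappa\rfloor,\quad c_j^2=\zeta^2(1+a)^{j-1}.$$

Use the coordinates $y_j=2^jc_jx_j$, and put $t_j=2^j\|(y_1,\dots,y_j)\|$. Define $f=F+H$ and $g=F-H$, where

$$F=\tfrac12\|y\|^2,\qquad H=\gamma\sum_{j=1}^dH_j,\qquad H_j=2^{-j}y_j(1-t_j^2)_+^2 .$$

Each $H_j$ has a Lipschitz gradient. Where $t_j<1$, differentiation gives

$$\|\nabla_yH_j\|\le2^{-j}(1-t_j^2)(1+3t_j^2)\le\tfrac43\,2^{-j},\qquad\|\nabla_y^2H_j\|\le12t_j .$$

Let $J$ be the largest index with $t_J<1$. If there is none, then $\nabla H=0$ and (3) is trivial. Since $t_j\le2^{j-J}$ for $j\le J$, we have $\|\nabla_y^2H\|\le24\gamma=\frac12$ almost everywhere. So $f$ and $g$ are strongly convex, and their condition number in $x$ is at most $3(4+4a)^{d-1}\le\kappa$.

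It remains to check (3), with gradients taken in $x$. The difference of the squared norms is

$$e=\|\nabla f\|^2-\|\nabla g\|^2=4\sum_i4^ic_i^2y_i\,\partial_{y_i}H,$$

so $|e|\le\frac{16}3\gamma\sum_{j\le J}c_j^2t_j\le\frac29c_J^2$. For $i\le J-5$,

$$\frac{\partial_{y_i}H}\gamma\ge2^{-i}(1-t_i^2)^2-4\sum_{j=i}^J2^{-j}t_j^2\ge\tfrac34\,2^{-i}-8\cdot2^{-J}\ge\tfrac12\,2^{-i}.$$

Thus $\partial_{x_i}H\ge\gamma c_i/2$ for these $i$. Let $Q=\max\{\|\nabla f\|^2,\|\nabla g\|^2\}$, which is at least $\|\nabla H\|^2$. Then

$$\zeta^2+\epsilon Q\ge\zeta^2+a\sum_{i\le J-5}c_i^2=\zeta^2(1+a)^{(J-5)_+}\ge\tfrac12c_J^2\ge(1+\epsilon)|e| .$$

This says $Q\le(1+\epsilon)(Q-|e|)+\zeta^2$, which implies (3).

At the origin, $\nabla f=-\nabla g=\gamma(c_1,\dots,c_d)$. By the AM–GM inequality,

$$\|\nabla f(0)\|^2\ge\gamma^2\zeta^2d\,(1+a)^{(d-1)/2}\ge c\,\zeta^2\kappa^{a/4}\ln\kappa .$$

Since $a/4\ge10^{-5}\epsilon$, the first bound follows.

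**The second instance.** Let $b=\beta/10\ge2$ and $q=1-1/b$. After scaling the objectives, we may take $\zeta=2\beta$. Let $d\ge1$ be the largest integer for which $L:=(4/q)^d\le\kappa/2$. Then $L\ge\kappa/16$. With $e_j$ the standard basis, put

$$v=(2^j)_{j\le d},\qquad r_j=(q/2)^j,\qquad u_k=\sum_{j\ge k}r_je_j,\qquad\mathcal C=\operatorname{conv}\{\pm u_1,\dots,\pm u_d\}.$$

Thus $\mathcal C=\{\sum_k\xi_ku_k:\sum_k|\xi_k|\le1\}$, and $\mathcal C$ lies in the unit ball. For $x\in\mathcal C$, let $s_\pm(x)$ be the minimum of $\|\pm v+n\|$ over $n$ in the normal cone at $x$. We claim that

$$s_\pm\le6b\,s_\mp+6b.\tag{11}$$

In the interior, $s_+=s_-$. On the boundary, let $k$ be the largest index with $\xi_k\ne0$. By symmetry we may assume $\xi_k>0$. Write $T_j=\langle n,u_j\rangle$ and $T_{d+1}=0$, so that $n_j=(T_j-T_{j+1})/r_j$. The vector $n$ is normal exactly when $T_j=\operatorname{sign}(\xi_j)\max_l|T_l|$ for every $j$ with $\xi_j\ne0$.

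If $k\ge2$, every normal vector therefore has $n_k\ge0$ and $n_{k-1}\le0$. These two coordinates show that $s_+\ge2^k$ and $s_-\ge2^{k-1}$.

For an upper bound, let $A_j=\langle v,u_j\rangle$, which decreases in $j$ and is at most $bq^j$. Choose $T_j=\mp A_j$ for $j>k$ and $T_j=\operatorname{sign}(\xi_j)A_k$ for $j\le k$. This defines a normal vector, with $\pm v_j+n_j=0$ for $j>k$ and $|n_j|\le2b\cdot2^j$ for $j\le k$. Hence

$$s_\pm\le(1+2b)\Big(\sum_{j\le k}4^j\Big)^{1/2}\le3b\cdot2^k .$$

This proves (11), with the additive term covering $k=1$.

Now let $\psi_\pm=\pm\langle v,x\rangle+\frac12\|x\|^2$ on $\mathcal C$ and $\psi_\pm=+\infty$ elsewhere. The least subgradient norms $\tilde s_\pm$ of $\psi_\pm$ differ from $s_\pm$ by at most $1$, so $\tilde s_\pm\le6b\,\tilde s_\mp+13b$.

Take $f=\psi_+^{1/L}$ and $g=\psi_-^{1/L}$. By (F1), they are $L$-smooth and $\frac12$-strongly convex. For any $x$, let $z=\operatorname{prox}_{\psi_-/L}(x)$. Then $\tilde s_-(z)\le\|\nabla g(x)\|=L\|x-z\|$, and therefore

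$$\|\nabla f(x)\|\le\tilde s_+(z)+L\|x-z\|\le7b\|\nabla g(x)\|+13b .$$

The same holds with $f$ and $g$ exchanged, and squaring gives (3).

The coefficients of $v$ in the basis $(u_k)$ have partial sums $(4/q)^j$. They are therefore positive and sum to $L$, so $v/(1+L)\in\mathcal C$. It follows that $\nabla f(0)=-\nabla g(0)=Lv/(1+L)$. Since $\ln(1/q)\le1/(b-1)$, we have $\ln4/\ln(4/q)\ge1-1/b$, and so

$$\|\nabla f(0)\|^2\ge\frac{4^d}4\ge\frac{L^{1-1/b}}4\ge\frac{\zeta^2}{256\beta^2}\,\kappa^{1-10/\beta}.$$

This proves the second bound. ∎

### G. Proof of Corollary 1

If $\beta^2-1\le1/1100$, then $\bar\alpha/(1-\bar\alpha)\le1100(\beta^2-1)$. Otherwise, $\bar\alpha/(1-\bar\alpha)\le20\beta$. In both cases the ratio is at most $C(\beta-1)$, so Theorem 1 gives the upper bound.

For $\beta\le20$, the lower bound is the first part of Theorem 3. For $\beta\ge20$ and $c\le1/40$,

$$1-\frac{10}\beta\ge\frac{c(\beta-1)}{1+c(\beta-1)}+\frac1\beta .$$

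Since $\kappa^{1/\beta}\ge\beta^{-1}\ln\kappa$, the second part of Theorem 3 completes the proof. ∎
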